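# Weak-Noise Error Bounds for the Fox Transfer Function of Subthreshold Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fox theory gives a transfer function for neurons with colored, multiplicative synaptic noise. It is used at intermediate synaptic time constants on the expectation that it interpolates well between fast and slow noise. We determine how wrong this interpolation can be. For a monostable subthreshold neuron with weak Gaussian noise of intensity $\varepsilon$, the true and Fox firing rates behave as $e^{-B/\varepsilon}$ and $e^{-B_F/\varepsilon}$ on a logarithmic scale. With one channel, Fox's uniformity condition implies $3/4\le B/B_F\le 2$ at every time constant, and both constants are optimal. With several channels of equal time constant only the lower bound survives, but a simple change of the diffusion coefficient restores an upper bound. With distinct time constants the condition gives no bound in either direction. Under a stronger monotonicity condition, satisfied by ohmic synapses, the worst value of $B_F/B$ for $n$ channels is $(2+o(1))\ln n$. In that class no local formula is accurate within a constant factor, and we give a nonlocal formula that is.

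## I. Introduction

Mean-field descriptions of neural networks rest on the transfer function, which converts the statistics of synaptic input into a firing rate. For white noise it follows from a one-dimensional Fokker-Planck equation [1]. Synaptic filtering adds one dimension per channel, and explicit results are then mostly confined to fast [2,3] or slow [4] synapses.

Statistical physics met the same difficulty in the study of colored noise. Fox derived an effective Fokker-Planck equation for short correlation times, together with a condition for its uniform convergence [5]. For one noise source, its stationary solution coincides with that of Jung and Hänggi [6], which was designed to cover long correlation times too. Becker and Idiart [7] extended the equation to neurons with several voltage-dependent channels by adding one Fox term per channel. They argued from the two limits that it should interpolate well, and found good agreement with simulations for most of their parameters.

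At weak noise such approximations can be tested against an exact variational problem. Luciani and Verga [8] and Bray, McKane and Newman [9] studied this problem and its two limits, which led to formulas bridging them. The crossover was examined numerically for the quartic double well [10]. Woillez, Kafri and Lecomte [11] expanded the exact exponent in both limits and showed that it is nonlocal. Recent work refines the approximation of Ref. [6] [12], joins the two expansions by a rational function [13], and develops the Hamiltonian form of the problem [14]. We know of no bound on the error of the Fox exponent that is uniform in both the correlation time and the nonlinearity.

How far from the truth can the interpolation be, and does adding channels make it worse? In this work we answer these questions for the weak-noise exponent of a subthreshold neuron. Table I gives the answer in terms of the denominators $\gamma_i$ of Fox theory, defined in Eq. (3). We then show which of the failures can be repaired, and apply the results to the conductance-based and NMDA models.

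| Channels | Time constants | Assumption | $\inf B/B_F$ | $\sup B/B_F$ |
|---|---|---|---|---|
| $n=1$ | arbitrary | $\gamma>0$ | $3/4$ | $2$ |
| $n\ge2$ | equal | $\gamma_i>0$ | $3/4$ | $\infty$ |
| $n\ge2$ | arbitrary | $\gamma_i>0$ | $0$ | $\infty$ |
| $n\ge2$ | arbitrary | $\gamma_i\ge1$ | $\sim 1/(2\ln n)$ as $n\to\infty$ | $\infty$ |

*Table I. Range of the ratio of the true exponent to the Fox exponent over the neurons of Sec. II.*

## II. General model

We start from the diffusion approximation used in Ref. [7],

$$\frac{dV}{dt}=W(V)+\sum_{i=1}^n h_i(V)\,\eta_i(t). \tag{1}$$

The $\eta_i$ are centered stationary Gaussian processes with

$$\langle\eta_i(t)\eta_j(t')\rangle=\delta_{ij}\,\frac{\varepsilon}{\tau_i}\,e^{-|t-t'|/\tau_i}. \tag{2}$$

The normalization of Ref. [7] is $\varepsilon=1/2$, so the limit $\varepsilon\to0$ scales all noise amplitudes down together.

At the threshold $\theta$ the neuron spikes, and it is then held at $V_r$ for a time $\tau_r>0$. A reflecting wall at some $V_-<V_r$ bounds the voltage from below. Its position will not affect any exponent.

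We assume throughout that $W$ and the $h_i$ are smooth on $[V_-,\theta]$ and that no $h_i$ vanishes there. Changing the sign of $\eta_i$ if necessary, we take $h_i>0$. We also assume that the neuron is monostable and subthreshold: $W$ has a single zero $\mu\in(V_-,\theta)$, with $W'(\mu)<0$.

The firing rate $\nu$ is the long-time limit of the expected number of spikes per unit time. All statements hold for both the upper and the lower limit.

## III. Mean-field analysis

### A. Fox theory

Define

$$\gamma_i(V)=1-\tau_i\Big(W'-\frac{h_i'}{h_i}W\Big). \tag{3}$$

Fox's *uniformity condition* is $\gamma_i>0$ for all $i$ and $V$. We call the stronger requirement $\gamma_i\ge1$ the *monotonicity condition*.

The effective equation of Ref. [7] is

$$\partial_tP=-\partial_V\Big[WP-\varepsilon\sum_i h_i\,\partial_V\big(h_iP/\gamma_i\big)\Big].$$

With $D=\sum_i h_i^2/\gamma_i$ and an absorbing threshold, its transfer function is

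$$\frac1{\nu_F}=\tau_r+\int_{V_r}^{\theta}\!\int_{V_-}^{y}\frac{e^{F(y)-F(V)}}{\varepsilon D(y)}\,dV\,dy,\qquad F'=\frac{\varepsilon\sum_ih_i(h_i/\gamma_i)'-W}{\varepsilon D}.$$

Under the uniformity condition, the leading part of the exponent is largest at $y=\theta$, $V=\mu$. Laplace's method gives

$$-\lim_{\varepsilon\to0}\varepsilon\ln\nu_F=B_F:=\int_\mu^\theta\frac{|W|}{D}\,dV. \tag{4}$$

### B. Holding noise

For $V>\mu$ we introduce

$$x=-\int_V^\theta\frac{dV'}{|W(V')|},\qquad f_i(x)=\frac{|W|}{h_i}.$$

Rest is at $x=-\infty$ and the threshold is at $x=0$. The function $f_i$ is the value of $\eta_i$ that would, by itself, hold the voltage fixed. It vanishes exponentially as $x\to-\infty$. In these variables,

$$\dot x=\sum_i\frac{\eta_i}{f_i(x)}-1,\qquad \gamma_i=1+\tau_i\frac{f_i'}{f_i},\qquad B_F=\int_{-\infty}^0\Big(\sum_i\frac1{\gamma_if_i^2}\Big)^{-1}dx. \tag{5}$$

We call $\sum_i\eta_i/f_i$ the *load*. The monotonicity condition makes every $f_i$ nondecreasing.

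### C. Exact exponent

The action of a noise path $\phi\in H^1(\mathbb R;\mathbb R^n)$ is $A=\sum_iA_i$, where

$$A_i=\frac14\int_{\mathbb R}\big(\phi_i^2+\tau_i^2\dot\phi_i^2\big)\,dt=\frac14\int_{\mathbb R}\big(\phi_i\pm\tau_i\dot\phi_i\big)^2dt. \tag{6}$$

This is half the squared Cameron-Martin norm of the covariance (2) at $\varepsilon=1$. Since $\sup\phi_i^2\le\int|\phi_i\dot\phi_i|$, we have

$$\tfrac12\tau_i\sup\phi_i^2\le A_i. \tag{7}$$

Let $b(x_0)$ be the infimum of $A$ over paths that drive a solution of (5) from $x_0$ to the threshold. It increases as $x_0$ decreases. It is bounded, because a large enough pulse drives every voltage to threshold. Set

$$B=\lim_{x_0\to-\infty}b(x_0).$$

By comparison of scalar differential equations, we may replace each $\phi_i$ by $|\phi_i|$ and so take $\phi\ge0$. For the same reason, $B\le A(\phi)$ whenever the load is at least $1+\dot x$ along some curve $x(t)$ running from $-\infty$ to the threshold.

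**Proposition.** *Under the assumptions of Sec. II, $\varepsilon\ln\nu\to-B$ as $\varepsilon\to0$.*

*Proof.* The argument is of the standard Freidlin-Wentzell type [15]. We use the large deviation principle for Gaussian measures [16]. On a finite time window, $\eta$ satisfies it in the supremum norm, with speed $1/\varepsilon$ and rate equal to the least action of an extension to $\mathbb R$.

Fix $V_0\in(\mu,\theta)$, with coordinate $x_0$. There are $c,T_0>0$ such that any period of length $T_0$ with $|\eta|<c$ leaves the neuron nonrefractory and below $V_0$. A spike in a given unit interval therefore requires one of two closed events:

- $|\eta|$ reaches $c$ in each of the $N$ preceding blocks of length $T_0$;
- the noise drives a solution from $V_0$ to $\theta$ within these blocks and the unit interval.

The rate of the first event grows at least linearly in $N$, and that of the second is at least $b(x_0)$. A unit interval contains at most $1+1/\tau_r$ spikes. Letting $N\to\infty$ and then $x_0\to-\infty$ gives $\limsup\varepsilon\ln\nu\le-B$.

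Conversely, take $\phi\ge0$ with $A(\phi)\le B+\delta$ that drives the voltage from $\mu+\delta$ at time $0$ to $\theta$ at time $t_1$. Add $C\delta e^{-|t|}$ to $\phi_1$ and call the result $\psi$. Extend the coefficients smoothly beyond $\theta$, and consider the solution with input $\psi$ that starts from $V_-$ at time $-T$.

For large $T$ it exceeds $\mu-\delta$ at time $-1$. For a large $C$ independent of $\delta$, it exceeds $\mu+\delta$ at time $0$. It therefore exceeds $\theta$ by time $t_1$, and this remains true for inputs in a neighborhood of $\psi$. By comparison, such inputs force a spike in $[-T-\tau_r,t_1]$ from every initial state. Hence $\liminf\varepsilon\ln\nu\ge-A(\psi)$, and $A(\psi)\le B+o(1)$ as $\delta\to0$. ∎

### D. Construction of examples

We will specify examples through the $f_i$, moving the origin of $x$ when convenient. Any smooth positive $f_i$ that are proportional to a common $e^{x/\tau_m}$ near $-\infty$ come from a neuron of Sec. II. One takes $W=-(V-\mu)/\tau_m$ and $h_i=|W|/f_i$, continued as constants below $\mu$.

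Corners are harmless. Mollifying $\ln f_i$ preserves lower bounds on $\gamma_i$, and $B_F$ converges by dominated convergence. The exponent $B$ converges too, because changing the $f_i$ by factors within $e^{\pm\delta}$ changes $B$ by a factor within $e^{\pm2\delta}$.

Finally, splitting a channel into $k$ independent copies of amplitude $h_i/\sqrt k$ changes neither exponent. An example for one value of $n$ thus serves for all larger values.

## IV. Neuron with a single channel

For $n=1$ we drop the index. Equation (5) gives

$$B_F=\int_{-\infty}^0\gamma f^2dx=B_0+B_\infty,\qquad B_0=\int_{-\infty}^0f^2dx,\qquad B_\infty=\frac\tau2f(0)^2. \tag{8}$$

The Fox exponent is thus the white-noise exponent plus the cost of the noise value needed at threshold, much as in the bridging formulas.

**Theorem 1.** *For a neuron of Sec. II with one channel and $\gamma>0$,*

$$\tfrac34B_F\le B\le 2B_F.$$

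*Neither constant can be improved.*

### A. Lower bound

For later use we allow any number of channels with a common time constant $\tau$, and we make no assumption on the $\gamma_i$. Define $f$ by $f^{-2}=\sum_if_i^{-2}$, and define $B_0$ and $B_\infty$ from this $f$ as in (8).

Let $\phi$ drive the neuron from $x_0$, with first arrival at threshold at time $t_1$. The load is at most $|\phi|/f$, so

$$f^2\dot x\le f|\phi|-f^2\le\tfrac14|\phi|^2 .$$

Thus $\frac14\int_{-\infty}^{t_1}|\phi|^2dt\ge\int_{x_0}^0f^2dx$. Also $\dot x(t_1)\ge0$, so $|\phi(t_1)|\ge f(0)$. Now integrate the identity

$$\tfrac14|\phi+\tau\dot\phi|^2=\tfrac3{16}|\phi|^2+\tfrac{3\tau}8\frac{d|\phi|^2}{dt}+\tfrac1{16}|\phi-2\tau\dot\phi|^2$$

over $t\le t_1$, drop the last term, and let $x_0\to-\infty$. The result is

$$B\ge\tfrac34(B_0+B_\infty). \tag{9}$$

### B. Upper bound

We return to $n=1$ and prove that, for any $m>0$,

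$$\gamma\ge1-m\quad\Longrightarrow\quad B\le(1+m)\Big(B_0+\frac{B_\infty}m\Big). \tag{10}$$

The upper bound of Theorem 1 is the case $m=1$.

We build the path by feedback. For $t\le0$ let $\phi=f(x_0)e^{t/\tau}$. From $t=0$, with $x(0)=x_0$, put

$$v=\phi-f(x),\qquad p=f(x)-mv,\qquad \tau\dot\phi=2p-\phi .$$

Once the threshold is reached, let $\phi$ decay freely. By (6), the action is $\frac\tau2f(x_0)^2+\int p^2dt$, with the integral taken over the passage.

Since $\dot x=v/f$, we have $\tau\dot f=(\gamma-1)v$, and so

$$\tau\dot v=f-(2m+\gamma)v,\qquad v(0)=0.$$

Hence $v$ becomes positive and then stays bounded away from zero, so the threshold is reached in finite time. Direct substitution gives

$$p+\frac\tau m\dot p=(1+m)\Big(v+\frac\tau m\dot f\Big)=\frac{1+m}{m}\,(\gamma-1+m)\,v\ \ge0 .$$

This is the only place where the hypothesis on $\gamma$ enters. Multiplying by $p$ and using $p\le f$ and $fv=f^2\dot x$, we obtain

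$$p^2+\frac\tau{2m}\frac{dp^2}{dt}\le(1+m)\Big(f^2\dot x+\frac\tau{2m}\frac{df^2}{dt}\Big).$$

Integrate over the passage, use $p(0)=f(x_0)$, and discard the final value of $p^2$. The terms in $f(x_0)^2$ cancel against the cost of the initial ramp, leaving

$$A\le(1+m)\Big(\int_{x_0}^0f^2dx+\frac{B_\infty}m\Big).$$

This proves (10).

### C. Extremal neurons

Set $\tau=1$. For the lower constant, take $f=e^{x/2}$ on $x\le0$ and $f=2^{x/\delta}$ on $[0,\delta]$, with threshold at $\delta$. Then $B_F\to3$ as $\delta\to0$.

The input $\phi=2e^{t/2}$ has the solution $x=t$ for $t\le0$. Afterwards $\dot x\ge e^{t/2}-1\ge t/2$, so the threshold is reached by time $2\sqrt\delta$. Letting $\phi$ decay freely from then on gives $B\le\frac94e^{2\sqrt\delta}$. With (9), this shows $B/B_F\to3/4$.

For the upper constant, take $f=e^{x/\delta}$ on $x\le0$ and $f=e^{-mx}$ on $[0,L]$, with threshold at $L$. Then $\gamma\ge1-m$, and $B_F\to1/(2m)$ as $\delta\to0$ and $L\to\infty$.

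Let a passage leave $x=0$ for the last time at $t=0$ and reach threshold at $T$. In between, $\dot f=-m(\phi-f)$, and therefore

$$\int_0^T me^{-mt}\phi\,dt=1-e^{-mT-mL}\ge1-e^{-mL}.$$

By the Cauchy-Schwarz inequality in the Cameron-Martin space, the square of the left side is at most

$$2A\int_0^\infty\!\!\int_0^\infty m^2e^{-m(t+t')-|t-t'|}\,dt\,dt'=\frac{2m}{1+m}A .$$

Hence

$$\liminf B/B_F\ge1+m. \tag{11}$$

Letting $m\uparrow1$ completes the proof of Theorem 1. ∎

## V. Neuron with several channels

### A. Equal time constants

Suppose $\tau_i=\tau$ for all $i$. Let $w_i=h_i^2/\sum_jh_j^2=f^2/f_i^2$, with $f$ as in Sec. IV A. The Fox exponent uses the harmonic mean of the denominators,

$$B_F=\int f^2\Big(\sum_i\frac{w_i}{\gamma_i}\Big)^{-1}dx .$$

Consider instead the arithmetic mean. Since $f'/f=\sum_iw_if_i'/f_i$, it gives

$$B_P:=\int f^2\sum_iw_i\gamma_i\,dx=B_0+B_\infty. \tag{12}$$

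This amounts to pooling the channels into one of amplitude $(\sum_ih_i^2)^{1/2}$ before applying Fox theory. In (4) it replaces $D$ by

$$D_P=\frac{\big(\sum_ih_i^2\big)^2}{\sum_i\gamma_ih_i^2}. \tag{13}$$

**Theorem 2.** *For a neuron of Sec. II with any number of channels, equal time constants and $\gamma_i>0$,*

$$\tfrac34B_F\le\tfrac34B_P\le B\le\tfrac{64}{27}B_P .$$

*Proof.* The first inequality compares the two means, and the second is (9).

For the third, continue each $f_i$ to $x>0$ as $f_i(0)e^{-x/\tau}$, and set $u_i=f^2/f_i$. Then $\sum_iu_i/f_i=1$ and $\int_{\mathbb R}|u|^2dx=B_P$. The uniformity condition gives $f_i(x)\le e^{r/\tau}f_i(x+r)$ for $r\ge0$. Choose

$$\phi(t)=\frac{16}{9\tau}\int_0^\infty e^{-r/\tau}\,u\Big(\frac{t+r}3\Big)dr .$$

Along the curve $x=t/3$, the load is at least

$$\frac{16}{9\tau}\int_0^\infty e^{-4r/(3\tau)}dr=\frac43=1+\dot x .$$

Moreover $\phi-\tau\dot\phi=\frac{16}9u(t/3)$. Therefore $B\le A=\frac14\big(\frac{16}9\big)^2\cdot3B_P=\frac{64}{27}B_P$. ∎

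Section VI shows that no such upper bound holds with $B_F$ in place of $B_P$.

### B. Distinct time constants

**Theorem 3.** *Consider the neurons of Sec. II with arbitrary time constants.*

*(a) Among those with two channels and $\gamma_i>0$, the ratio $B_F/B$ is unbounded.*

*(b) Among those with $n$ channels and $\gamma_i\ge1$, let $K_n$ be the supremum of $B_F/B$. Then $K_n\le9+3\ln n$, and $K_n=(2+o(1))\ln n$ as $n\to\infty$.*

*Proof of (a).* The example makes Fox theory pay $N$ times for a fluctuation that the neuron needs only once.

Let $\tau_1=1$, and take $f_1=e^x$ and $f_2=\delta e^x$ for $x\le0$. Between $0$ and the threshold place $N$ copies of the following cycle. On each piece only the named function changes, and it does so exponentially.

1. Over a length $2$, $f_1$ falls from $1$ to $1/e$.
2. Over a length $1/(6N)$, $f_2$ rises from $\delta$ to $1/\delta$.
3. Over a length $1/(6N)$, $f_1$ returns to $1$.
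4. Over a length $1/(6N)$, $f_2$ returns to $\delta$.

Here $\gamma_1\ge1/2$. On piece 3 we have $\gamma_2=1$, and as $\delta\to0$ its contribution to $B_F$ tends to $\int\gamma_1f_1^2dx>(1-e^{-2})/2$. Fix $\delta<1/(4N+2)$ so small that $B_F>0.4N$. Then choose $\tau_2<1$ so small that $\gamma_2>0$ everywhere.

Under the constant input $\phi=(2,1)$ we have $\dot x\ge1+1/f_2$. Pieces 2 to 4 take a total time of at most $1/2$, and the rest of the passage takes at most $(2N+1)\delta<1/2$. Holding this input for unit time, with exponential tails on both sides, costs $3+\frac14+\frac{\tau_2}2<4$. Hence $B_F/B>N/10$. ∎

For part (b), call $u(x)\ge0$ a *holding profile* if $\sum_iu_i/f_i\ge1$ for all $x\le0$, and write $M_i=\sup u_i$.

**Lemma.** *For every $B'>B$ there is a holding profile with*

$$\sum_i\int u_i^2dx\le B',\qquad \frac12\sum_i\tau_iM_i^2\le B'. \tag{14}$$

*Proof.* Let $\phi\ge0$ drive the neuron from $x_0$ with $A<(B+B')/2$. For $x>x_0$, define $u_i(x)=\phi_i/(1+\dot x)$ at the time of first arrival at $x$, when $\dot x\ge0$. By (5), $\sum_iu_i/f_i=1$. Integrating over the first-arrival times gives

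$$\int_{x_0}^0u_i^2dx=\int\frac{\phi_i^2\,\dot x}{(1+\dot x)^2}\,dt\le\frac14\int\phi_i^2dt\le A_i .$$

On the same range, (7) gives $\frac12\tau_iu_i^2\le A_i$. For $x\le x_0$ take $u=(f_1,0,\dots,0)$, whose contribution to both sums vanishes as $x_0\to-\infty$. ∎

*Proof of the upper bound in (b).* Take a profile satisfying (14) and let $0<\delta<1$. We discard the channels that carry little load, setting

$$\tilde u_i=\min\Big(f_i,\frac{u_i}{1-\delta}\Big)\ \text{ if }\ \frac{u_i}{f_i}\ge\frac\delta n,\qquad \tilde u_i=0\ \text{ otherwise}.$$

The discarded load is at most $\delta$, so $\tilde u$ is still a holding profile. The Cauchy-Schwarz inequality and (5) give

$$B_F\le\sum_i\int\gamma_i\tilde u_i^2dx=\sum_i\int\tilde u_i^2dx+\sum_i\tau_i\int\tilde u_i^2\,\frac{f_i'}{f_i}\,dx .$$

Now $\tilde u_i\le\min(f_i,M_i)/(1-\delta)$, and $\tilde u_i=0$ where $f_i>nM_i/\delta$. Because $f_i$ is nondecreasing, the last integral is at most

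$$\frac1{(1-\delta)^2}\int_0^{nM_i/\delta}\min(y,M_i)^2\frac{dy}y=\frac{M_i^2}{(1-\delta)^2}\Big(\frac12+\ln\frac n\delta\Big).$$

It follows that

$$K_n\le\frac{2+2\ln(n/\delta)}{(1-\delta)^2}.$$

The choice $\delta=1/8$ gives $K_n\le9+3\ln n$. The choice $\delta=1/\ln n$ gives $K_n\le(2+o(1))\ln n$.

*Proof of the lower bound in (b).* Let $\rho$ be small and set $\tau_i=\rho^{2i-1}$. Place consecutive intervals $I_1,\dots,I_n$ of lengths $\rho^2,\dots,\rho^{2n}$, the last ending at $x=0$. On $I_j$, with increasing affine coordinate $\sigma\in[0,1]$, define

$$\sqrt{\tau_i}\,f_i=\begin{cases}j-i+1+\sigma,&i\le j,\\ 1,&i>j.\end{cases}$$

To the left of $I_1$, continue every $f_i$ proportionally to $e^{x/\rho^2}$. All the $f_i$ are continuous and nondecreasing.

As $\rho\to0$, the quantity $\rho^{2j}\gamma_if_i^2$ on $I_j$ tends to $j-i+1+\sigma$ for $i\le j$ and to infinity for $i>j$. Write $H_j=\sum_{k\le j}1/k$. In the limit, $I_j$ contributes at least $1/H_j$ to $B_F$, so $\liminf B_F\ge n/H_n$.

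For the true exponent, fix $\delta>0$, let $c_i=1/(H_{i+1}-1)$, and take

$$\phi_i=(1+2\delta)\,c_i\,\tau_i^{-1/2}e^{-|t|/\tau_i}.$$

While the curve $x=\delta t$ is in $I_j$, we have $|t|/\tau_i\to0$ for all $i\le j$. Since the $c_i$ decrease, the load there is at least

$$(1+2\delta-o(1))\,c_j\sum_{i\le j}\frac1{j-i+2}=1+2\delta-o(1).$$

At the left end of $I_1$ the term $\phi_1/f_1$ exceeds $1+\delta$, and for $\rho<\delta$ it only grows at earlier times. For small $\rho$ the load is thus at least $1+\dot x$ throughout, and $B\le\frac12(1+2\delta)^2\sum_ic_i^2$. Letting $\rho\to0$ and then $\delta\to0$ gives

$$K_n\ge\frac{2n}{H_n\sum_ic_i^2}=(2+o(1))\ln n,$$

because $\sum_ic_i^2\sim n/\ln^2n$. ∎

### C. Local approximations

One might hope for a replacement like (13) when the time constants differ. Call an approximation *local* if its exponent has the form $B_{\rm loc}=\int_\mu^\theta\Psi\,dV$, where $\Psi$ depends only on the $\tau_i$ and on the values at $V$ of $W$, the $h_i$ and their derivatives. The exact exponent is known to be nonlocal [11], but Theorem 1 shows that for one channel this costs only a bounded factor. For two channels the cost is unbounded.

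**Theorem 4.** *Fix $\tau_1<\tau_2$. Suppose a local approximation satisfies $0<c\le B/B_{\rm loc}\le C$ for all two-channel neurons of Sec. II with these time constants, constant $h_i$ and $\gamma_i\ge1$. Then*

$$\frac Cc\ge\frac1{12}\sqrt{\frac{\tau_2}{\tau_1}} .$$

*Proof.* Choose the unit of time so that $\tau_1=\delta$ and $\tau_2=1/\delta$. Take $h_1=1$ and $h_2=\delta^{-1/2}$. Let $W$ be nonincreasing and equal to $-1$ for $V\ge V_1$, with $\int_\mu^{V_1}|W|\,dV=\delta/2$. Put the threshold at $V_1+L$, and call the true exponent $B(L)$.

Using one channel at a time, Theorem 1 gives

$$B(0)\le2\delta,\qquad B(L)\le1+\delta^2+2\delta L .$$

All coefficients are constant beyond $V_1$, so $B_{\rm loc}(L)$ is affine in $L$. The two bounds show that its intercept and its slope are each at most $2\delta/c$. Hence $B(1)\le4C\delta/c$.

On the other hand, suppose a path crosses $[V_1,V_1+1]$ in time $T$. By (6) and (7),

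$$1+T=\int\big(\phi_1+\delta^{-1/2}\phi_2\big)dt\le2\sqrt{TA_1}+T\sqrt{2A_2}\le(1+T)\sqrt{3A}.$$

So $B(1)\ge1/3$, and $C/c\ge1/(12\delta)$. ∎

### D. A nonlocal approximation

A uniform guarantee returns if each channel is charged once for the largest noise value it supplies. Define

$$B_*=\inf_u\sum_i\Big(\int_{-\infty}^0u_i^2dx+\frac{\tau_i}2M_i^2\Big), \tag{15}$$

where the infimum runs over holding profiles.

For given caps $M_i$, the best profile is $u_i=\min(M_i,\lambda(x)/f_i)$, with $\lambda(x)$ fixed by $\sum_iu_i/f_i=1$. Thus (15) is a convex minimization over $n$ numbers. For one channel with $\gamma\ge1$ it equals $B_F$.

**Theorem 5.** *For a neuron of Sec. II with $\gamma_i\ge1$, any number of channels and any time constants,*

$$\tfrac12B_*\le B\le6B_* .$$

*Proof.* The first inequality follows from the Lemma.

For the second, take a holding profile of finite cost and, for $t<0$, form the average $\bar u(t)=|t|^{-1}\int_t^0u\,dx$. Since the $f_i$ are nondecreasing, $\bar u$ is also a holding profile, and $\bar u_i\le M_i$. The integration by parts behind Hardy's inequality gives $\int\bar u_i^2=2\int u_i\bar u_i$. Consequently, in $L^2$,

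$$\|\bar u_i\|\le2\|u_i\|,\qquad\|\bar u_i-u_i\|=\|u_i\| .$$

Let $g_i$ equal $M_i$ on $[-\tau_i,0]$ and decay on both sides with time constant $\tau_i$. The action of $2g_i$ is $3\tau_iM_i^2$. Put $\phi_i=2\max(\bar u_i,g_i)$ for $t<0$ and $\phi_i=2g_i$ for $t\ge0$. Along $x=t$ the load is at least $2$, so $B\le A(\phi)$.

The inequality $\bar u_i>g_i$ can hold only for $t<-\tau_i$, where

$$\tau_i|\dot{\bar u}_i|=\frac{\tau_i}{|t|}\,|\bar u_i-u_i|\le|\bar u_i-u_i| .$$

Therefore $A_i\le5\|u_i\|^2+3\tau_iM_i^2$. Summing over $i$ and taking the infimum gives $B\le6B_*$. ∎

## VI. Conductance-based integrate-and-fire neuron

The remaining entries of Table I need no specially designed gating. They come from the standard neuron with one excitatory and one inhibitory channel,

$$W=-\frac{V-\mu}{\tau_m},\qquad h_E=a_E(E_E-V),\qquad h_I=a_I(V-E_I),$$

where $a_E,a_I>0$ and $E_I<V_-<\mu<\theta<E_E$. Here

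$$\gamma_i=1+\tau_i\kappa_i,\qquad\kappa_i=\frac{E_i-\mu}{\tau_m(E_i-V)}>0 .$$

The monotonicity condition holds, so Theorems 3(b) and 5 apply at all time constants. However, the agreement in the slow limit, which motivated the interpolation, is lost.

**Theorem 6.** *In this neuron, replace $(\tau_E,\tau_I)$ by $(\Lambda\tau_E,\Lambda\tau_I)$ with $W$ and the $h_i$ fixed. As $\Lambda\to\infty$, the ratio $B/B_F$ has a limit strictly greater than one. This limit tends to infinity as $\mu\downarrow E_I$ (with $V_-$ kept between them), even when $\tau_E=\tau_I$.*

*Proof.* Put $q_i=1/(\tau_if_i^2)$ and $G(x)=1/(2\sum_iq_i)$. At the first arrival at threshold the load is at least one. The Cauchy-Schwarz inequality and (7) then give $B\ge\Lambda G(0)$.

For the reverse bound, let $m_i=2G(0)/(\tau_if_i(0))$, so that $\sum_im_i/f_i(0)=1$. The path $\phi_i=(1+2\delta)m_ie^{-|t|/(\Lambda\tau_i)}$ has action $(1+2\delta)^2\Lambda G(0)$. Monotonicity gives $\sum_ih_im_i\ge|W|$ on $[\mu,\theta]$. For a time proportional to $\Lambda$ we therefore have $\dot V\ge\delta\sum_ih_im_i$, which forces a passage when $\Lambda$ is large. Thus

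$$\frac B\Lambda\to G(0)=\int_{-\infty}^0\frac{\sum_iq_i\kappa_i}{(\sum_iq_i)^2}\,dx,\qquad \frac{B_F}\Lambda\to\int_{-\infty}^0\frac{dx}{\sum_iq_i/\kappa_i}, \tag{16}$$

the second limit following from (5) by dominated convergence.

By the Cauchy-Schwarz inequality, the first integrand exceeds the second unless $\kappa_E=\kappa_I$. For $V>\mu$ we have $\kappa_E>1/\tau_m>\kappa_I$, so the inequality is strict.

As $\mu\downarrow E_I$, the value $G(0)$ has a positive limit. Written in the variable $V$, the second integrand is at most $\min_i|W|\tau_i\kappa_i/h_i^2$. The excitatory term is uniformly bounded, and the inhibitory term tends to zero at each $V>E_I$. The second integral therefore tends to zero. ∎

The mechanism is shunting inhibition. When $\mu$ is close to $E_I$, the denominator $\gamma_I$ is close to one over most of the voltage range, and Fox theory treats a slow inhibitory channel as if it were white. Lindner and Longtin [17] used the static-noise limit in a similar way to test a different formula for the subthreshold voltage density.

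## VII. NMDA integrate-and-fire

The magnesium block makes $W$ and the NMDA amplitude nonlinear, and the $\gamma_i$ can become negative. Becker and Idiart observed that their numerical results remained accurate when this happened [7]. For one fluctuating channel, with the other conductances held at their means, the exponent indeed suffers no abrupt loss of accuracy. The integral (8) passes smoothly through the zeros of $\gamma$, and we take it as the definition of $B_F$.

**Corollary.** *For a neuron of Sec. II with one channel and $\gamma\ge-g$, where $g\ge0$,*

$$\tfrac34B_F\le B\le(2+g)B_F .$$

*Both constants are optimal in this class.*

*Proof.* The lower bound (9) makes no assumption on $\gamma$. The upper bound follows from (10) with $m=1+g$. Optimality follows from the first example of Sec. IV C and from (11). ∎

For the full model with AMPA, NMDA and inhibitory fluctuations, Theorems 3(b) and 5 apply at those parameters where the assumptions of Sec. II and the monotonicity condition hold. At other parameters we obtain no error bound for the Fox exponent. The example of Theorem 3(a) uses oscillating gates, so it does not show that the magnesium block itself produces a large error.

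## VIII. Conclusion

We determined the worst-case error of the Fox firing-rate exponent for monostable subthreshold neurons with weak Gaussian noise. For one channel, the uniformity condition keeps the true exponent between $3/4$ and $2$ times the Fox exponent at every time constant. In this sense the theory is a good interpolation.

Adding one Fox term per channel does not preserve the guarantee. In the standard excitatory-inhibitory neuron the sum misses the slow limit, by an arbitrarily large factor under shunting inhibition. For equal time constants and $\gamma_i>0$, the pooled coefficient (13) restores a two-sided bound at no extra computational cost. For distinct time constants no local formula can do so uniformly, while the nonlocal formula (15) does whenever $\gamma_i\ge1$.

These are worst-case statements about exponents. They do not control prefactors or the mean-driven regime, and they are compatible with the good agreement found at the parameters of Ref. [7]. We have not determined the best upper constant in Theorem 2 or the best constants in Theorem 5.
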